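# Hold times in the singular limit of finite-time linear-quadratic control of partial differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partial differential-algebraic equation (PDAE) whose algebraic part is the limit of a fast evolution equation, and ask what becomes of the consistency condition in the limit of the linear-quadratic optimal controls. The fast generator $A_0$ is invertible but need not be stable. The coupling and control operators are bounded, the fast variable is penalized coercively in the running cost and not in the final cost, and the initial state is consistent and well prepared. We show that the limiting control can be held at its consistent initial value for a positive fraction of the horizon. Let $\theta$ be the probability that a Brownian excursion from the origin in the right half-plane hits the spectrum of $A_0$. The limiting cost never exceeds that of the PDAE problem with the control held for the fraction $\theta$. With finitely many inputs and a fast equation that is not driven by the slow state, this held problem is the exact limit for a dense set of control operators. With one input, every subsequential limit is a held problem. Finally, the limit is computed in closed form for a fully coupled parabolic-elliptic system.

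**Key words.** Partial differential-algebraic equations, linear-quadratic optimal control, consistency condition, singular perturbation, potential theory.

## 1. Introduction

Partial differential-algebraic equations (PDAEs) often arise when a small time constant $\varepsilon$ is set to zero. A pair of reaction-diffusion equations, for instance, becomes a parabolic-elliptic system. If the control enters the resulting algebraic equation, then the initial state and the initial value of the control must satisfy a consistency condition.

Linear-quadratic (LQ) control of finite-dimensional differential-algebraic equations goes back to, among others, Bender and Laub [3]. Gernandt and Reis [9] treated a class of PDAEs by means of Popov operators. Alalabi and Morris [1] studied PDAEs of radiality index 0, admitted only continuous controls that satisfy the consistency condition, and derived a differential Riccati equation. Their optimal cost does not depend on the initial algebraic state, since a restriction on the control at one instant is invisible to an integral cost. This suggests a question. *Does the consistency condition leave any trace in the limit, as $\varepsilon\to0$, of the optimal controls of the underlying system?*

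In the classical theory it does not. Kokotović and Yackel [13] proved convergence to the reduced regulator in finite dimensions, for a controllable and observable fast subsystem. Other limits occur when the final cost involves the fast state (Dontchev and Veliov [7]), or in nonconvex problems that reward rapid oscillation (Gaitsgory and Rossomakhine [8]). In Hilbert spaces, Guatteri and Tessitore [10] and Święch [18] identified limit problems for stochastic systems with dissipative fast dynamics. Recently, Wang and Fridman [21] stabilized singularly perturbed parabolic systems with finitely many unstable fast modes. In [1], however, the operator $A_0$ of the algebraic equation is only required to be invertible.

This paper allows $A_0$ to be any invertible semigroup generator. We assume bounded coupling and control operators, a running cost that is coercive in the fast variable, and a final cost on the slow variable only. The initial state is consistent with a control value $u_i$, and is well prepared in the sense that the response to the constant control $u_i$ converges. To the unstable spectrum of $A_0$ we attach a number $\theta\in[0,1]$, which vanishes exactly when that set is polar, that is, of zero logarithmic capacity. On the horizon $[0,t_f]$ we prove the following.

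1. The limiting cost lies between the optimal cost of the PDAE and the optimal cost of the PDAE under the constraint
$$u(t)=u_i\qquad\text{for }0<t<\theta t_f .$$
2. Suppose there are finitely many inputs and the slow state does not drive the fast equation. Then, for a dense set of control operators, the optimal costs, controls and states converge to those of this constrained problem.
3. With a single input, every subsequential limit is a problem of this form, with a hold time $h\le\theta t_f$.

The mechanism is as follows. To keep the unstable fast modes bounded until time $t_f$, the Laplace transform of $u-u_i$ must be exponentially small on the rescaled unstable spectrum. On a non-polar set this takes on the order of $1/\varepsilon$ zeros, and each zero delays the signal by a time of order $\varepsilon$.

Several ingredients have precedents. Olshevsky [17] bounded the control energy of finite-dimensional systems by logarithmic capacity. Koike and Laheurte [14] used Hardy space methods to find minimal control times in a vanishing viscosity limit. The approximation of a delay by all-pass filters is classical. Our construction of control operators adapts an idea of Müller [16], whose work localizes Halmos's theorem [11] on the capacity of an operator. To our knowledge, the hold time and its value are new.

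Section 2 formulates the problem. Section 3 solves the held problem by a differential Riccati equation and gives a convergence criterion. The hold time is derived in Section 4, and Section 5 computes it for a parabolic-elliptic system.

## 2. Problem statement

Let $\mathcal W,\mathcal V,\mathcal U$ be separable complex Hilbert spaces. For $\varepsilon\ge0$, consider on $[0,t_f]$ the system

$$\dot w=A_1w+C_1v+B_1u,\qquad w(0)=w_i, \tag{2.1a}$$

$$\varepsilon\dot v=C_0w+A_0v+B_0u,\qquad v(0)=v_i^\varepsilon\ \text{ if }\varepsilon>0. \tag{2.1b}$$

With $x=(w,v)$ and $E_\varepsilon=\operatorname{diag}(I,\varepsilon I)$, this reads $\frac{d}{dt}E_\varepsilon x=Ax+Bu$. Controls belong to $L^2(0,t_f;\mathcal U)$, and solutions are mild.

**Assumption 1.** The operators $A_1$ and $A_0$ generate strongly continuous semigroups on $\mathcal W$ and $\mathcal V$, and $A_0$ has a bounded inverse. The operators $C_0,C_1,B_0,B_1$ are bounded.

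For $\varepsilon=0$, system (2.1) is a PDAE. Its solution is given by

$$v=-A_0^{-1}(C_0w+B_0u),\qquad \dot w=\tilde A_1w+\tilde B_1u, \tag{2.2}$$

where $\tilde A_1=A_1-C_1A_0^{-1}C_0$ and $\tilde B_1=B_1-C_1A_0^{-1}B_0$. The Weierstraß form used in [1] corresponds to $C_0=C_1=0$. Multiplying the algebraic equation by an invertible operator changes the spectrum $\sigma(A_0)$ but not the PDAE, so this spectrum is information about the underlying model.

The cost is

$$J=\langle w(t_f),Gw(t_f)\rangle+\int_0^{t_f}\langle x,Qx\rangle+\langle u,Ru\rangle\,dt. \tag{2.3}$$

**Assumption 2.** The operators $G,Q,R$ are bounded, self-adjoint and non-negative. Moreover, $R$ is coercive, and $\langle x,Qx\rangle\ge q\|v\|^2$ for some $q>0$.

Fix $u_i\in\mathcal U$, and let $x_i=(w_i,v_i)$ satisfy the consistency condition

$$v_i=-A_0^{-1}(C_0w_i+B_0u_i). \tag{2.4}$$

For $\varepsilon\geq 0$, let $(\bar w_\varepsilon,\bar v_\varepsilon)$ be the solution of (2.1) with the constant control $u\equiv u_i$.

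**Assumption 3.** The initial state is well prepared: $\bar v_\varepsilon\to\bar v_0$ in $L^2(0,t_f;\mathcal V)$ as $\varepsilon\to0$.

**Lemma 2.1.** *Let Assumption 1 and (2.4) hold.*

1. *If $C_0=0$, or if $x_i$ is an equilibrium, $Ax_i+Bu_i=0$, then Assumption 3 holds with $v_i^\varepsilon=v_i$.*
2. *If $e^{tA_0}$ has an exponential dichotomy, then Assumption 3 holds for suitable $v_i^\varepsilon\to v_i$.*

*Proof.* **1.** In both cases $\bar v_\varepsilon\equiv v_i$ for every $\varepsilon\ge0$.

**2.** The Green's kernel $\Psi$ of the dichotomy satisfies $\|\Psi(r)\|\le Me^{-\delta|r|}$ and $\int_{\mathbb R}\Psi=-A_0^{-1}$. Extend $w\in C([0,t_f];\mathcal W)$ to $\mathbb R$ by its end values, and set

$$v_\varepsilon[w](t)=\int_{\mathbb R}\Psi(r)\big(C_0w(t-\varepsilon r)+B_0u_i\big)\,dr .$$

This function solves the equation in (2.1b) with $u\equiv u_i$. For fixed $w$, it tends uniformly to $v_0[w]$.

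Now map $w$ to the solution of (2.1a) with $v=v_\varepsilon[w]$ and $u\equiv u_i$. In the norm $\sup_te^{-\omega t}\|w(t)\|$, this map has Lipschitz constant $O(1/\omega)$, uniformly for $0\le\varepsilon\le\delta/(2\omega)$. For large $\omega$, its fixed points $w_\varepsilon$ therefore exist and converge uniformly to $\bar w_0$. Take $v_i^\varepsilon=v_\varepsilon[w_\varepsilon](0)$. ∎

Assumptions 1–3 are in force from now on. We compare two problems.

- **The full problem** is to minimize (2.3) subject to (2.1) with $\varepsilon>0$. Its optimal cost is $V_\varepsilon$.
- **The problem with hold time $h\in[0,t_f]$** is to minimize (2.3) subject to the PDAE and to $u=u_i$ on $(0,h)$. Its optimal cost is $V(h)$.

## 3. Existence of the optimal controls

Let $\mathcal H=L^2(0,t_f;\mathcal V\times\mathcal U)$. Equation (2.1a) determines $w\in C([0,t_f];\mathcal W)$ as a continuous affine function of $y=(v,u)\in\mathcal H$. Thus $J$ is a quadratic functional on $\mathcal H$ that does not depend on $\varepsilon$. By Assumption 2,

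$$J(y)=\|y-y_*\|_J^2+\text{const} \tag{3.1}$$

for some $y_*\in\mathcal H$ and an equivalent Hilbert norm $\|\cdot\|_J$.

Let $\mathcal T_\varepsilon\subset\mathcal H$ be the closed subspace of trajectories with zero initial state. For every $\varepsilon\ge0$ it is described by

$$\varepsilon A_0^{-1}v(t)=\int_0^t\big(v+A_0^{-1}C_0w+A_0^{-1}B_0u\big)\,ds, \tag{3.2}$$

where $w$ solves (2.1a) with $w(0)=0$. Define also

$$\mathcal M_h=\{(v,u)\in\mathcal T_0:\ u=0\text{ on }(0,h)\},\qquad \bar y_\varepsilon=(\bar v_\varepsilon,u_i).$$

The two problems minimize (3.1) over $\bar y_\varepsilon+\mathcal T_\varepsilon$ and $\bar y_0+\mathcal M_h$, respectively. Hence each has a unique solution.

The held problem can be solved in feedback form. Substituting (2.2) turns the integrand of (2.3) into

$$\langle w,Q_1w\rangle+2\operatorname{Re}\langle Nw,u\rangle+\langle u,\tilde Ru\rangle,$$

with bounded operators $Q_1$, $N$ and $\tilde R\ge R$. Let $\Pi$ be the strongly continuous, self-adjoint weak solution of

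$$\dot\Pi+\tilde A_1^*\Pi+\Pi\tilde A_1+Q_1-L^*\tilde RL=0,\qquad \Pi(t_f)=G,$$

where $L(t)=\tilde R^{-1}(\tilde B_1^*\Pi(t)+N)$.

**Proposition 3.1.** *The optimal control for hold time $h$ equals $u_i$ on $(0,h)$ and $-L(t)w(t)$ on $(h,t_f)$. The minimum cost is*

$$V(h)=\langle w_i,\Pi(0)w_i\rangle+\int_0^h\big\|\tilde R^{1/2}\big(u_i+L(t)\bar w_0(t)\big)\big\|^2dt. \tag{3.3}$$

*In particular, if $u_i\ne-L(0)w_i$, then $V(h)>V(0)$ for all $h>0$.*

*Proof.* The substitution $u=u'-\tilde R^{-1}Nw$ removes the cross term and leaves a non-negative state weight. Standard LQ theory [4, Part IV], [5, Chapter 9] then gives the existence of $\Pi$ and, for every control, the identity

$$J=\langle w_i,\Pi(0)w_i\rangle+\int_0^{t_f}\|\tilde R^{1/2}(u+Lw)\|^2dt .$$

On $(0,h)$ the integrand is prescribed and continuous. On $(h,t_f)$ the feedback makes it vanish. ∎

**Remark 3.2.** The admissible controls of [1] are the continuous ones with $B_0u(0)=B_0u_i$. They are dense in $L^2$, so the infimum over them is $V(0)$. By Proposition 3.1, it is attained exactly when $B_0(u_i+L(0)w_i)=0$. The existence statement [1, Theorem 3.2] needs this additional hypothesis, and it is not used here.

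For a sequence $\varepsilon_k\to0$, consider the following inner and outer conditions.

- **(I$_h$)** $\operatorname{dist}(y,\mathcal T_{\varepsilon_k})\to0$ for every $y\in\mathcal M_h$.
- **(O$_h$)** Every weak limit point of a bounded sequence $y_k\in\mathcal T_{\varepsilon_k}$ lies in $\mathcal M_h$.

Together they say that $\mathcal T_{\varepsilon_k}\to\mathcal M_h$ in the sense of Mosco. Passing to the weak limit in (3.2) shows that (O$_0$) always holds.

We say that the full problems *converge to the problem with hold time $h$* if the optimal costs converge to $V(h)$, the optimal pairs $(v,u)$ converge in the norm of $\mathcal H$ to the optimal pair of that problem, and the optimal states $w$ converge uniformly.

**Lemma 3.3.** *One always has $\liminf V_{\varepsilon_k}\ge V(0)$. If* (I$_h$) *holds, then $\limsup V_{\varepsilon_k}\le V(h)$. If* (I$_h$) *and* (O$_h$) *both hold, then the full problems converge along $\varepsilon_k$ to the problem with hold time $h$.*

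*Proof.* Let $y_k$ be the minimizers. Along any subsequence with bounded cost they are bounded, and their weak limit points lie in $\bar y_0+\mathcal T_0$. Weak lower semicontinuity of $J$ gives the first claim.

Under (I$_h$), the minimizer $y^h$ of the held problem is a strong limit of elements of $\bar y_{\varepsilon_k}+\mathcal T_{\varepsilon_k}$. This gives the second claim.

If (O$_h$) also holds, every weak limit point of $y_k$ lies in $\bar y_0+\mathcal M_h$ and has cost at most $V(h)$, so it equals $y^h$. Thus $y_k\rightharpoonup y^h$ and $J(y_k)\to J(y^h)$. By (3.1) the convergence is strong, and uniform convergence of $w$ follows. ∎

## 4. Derivation of the hold time

Let $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$. For $S\subset\mathbb C_+$ with $0\notin\overline S$, define the reduced function

$$p_S(\lambda)=\inf\{p(\lambda):\ p\ge0\text{ superharmonic on }\mathbb C_+,\ p(\zeta)\ge\operatorname{Re}\zeta\text{ for }\zeta\in S\}.$$

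It is harmonic off $\overline S$, and $0\le p_S\le\operatorname{Re}\lambda$. By reflection it extends harmonically to a disc about $0$. There is therefore a number $\theta(S)\in[0,1]$ such that

$$p_S(\lambda)=\theta(S)\operatorname{Re}\lambda+O(|\lambda|^2),\qquad\lambda\to0. \tag{4.1}$$

We put

$$\Sigma=\sigma(A_0)\cap\mathbb C_+,\qquad\theta=\theta(\Sigma).$$

The ratio $p_\Sigma(\lambda)/\operatorname{Re}\lambda$ is the probability that Brownian motion from $\lambda$, conditioned to stay in $\mathbb C_+$, visits $\Sigma$. So $\theta$ is the probability that a Brownian excursion from the origin hits $\Sigma$; compare Virág [20]. The proofs do not use this interpretation.

Let $\hat p_S$ be the lower semicontinuous regularization of $p_S$. It is superharmonic, and it equals $p_S$ off $\overline S$ and in the interior of $S$. We use the following facts [2, Sections 5.3 and 5.7].

- **(P1)** Removing a polar set from $S$ does not change $\hat p_S$. Also, $\hat p_S\equiv0$ if and only if $S$ is polar.
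- **(P2)** If $S_l\uparrow S$, then $\hat p_{S_l}\uparrow\hat p_S$.
- **(P3)** If $K\subset\mathbb C_+$ is compact, then $\hat p_K$ is the Green potential of a finite measure $\nu$ on $K$:
$$\hat p_K(\lambda)=\Phi_\nu(\lambda):=\int\log\left|\frac{\lambda+\bar\zeta}{\lambda-\zeta}\right|d\nu(\zeta).$$

By (P1) and Hopf's lemma, $\theta(S)=0$ exactly when $S$ is polar. Pointwise convergence of uniformly bounded harmonic functions implies convergence of their derivatives, so $\theta(S_l)\to\theta(S)$ in (P2). Expanding the kernel in (P3) at $\lambda=0$ gives

$$\theta(K)=d(\nu):=\int2\operatorname{Re}(1/\zeta)\,d\nu(\zeta).$$

We first construct a filter that suppresses the unstable spectrum with a delay close to $\theta$.

**Lemma 4.1.** *For every $\eta>0$ there are a rational function $g$ and numbers $\kappa>0$ and $\theta'\in(0,\theta+3\eta]$ such that*

1. *$|g|\le1$ on $\overline{\mathbb C_+}$ and $g(\infty)=0$;*
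2. *$g(\lambda)=1-\kappa\theta'\lambda+O(\lambda^2)$ as $\lambda\to0$;*
3. *$|g(\lambda)|<e^{-\kappa\operatorname{Re}\lambda}$ on $\sigma(A_0)\cap\overline{\mathbb C_+}$.*

*Proof.* Put $\psi(\lambda)=\eta\log|1+\lambda|$, which is positive on $\overline{\mathbb C_+}\setminus\{0\}$. The real part is bounded above on $\sigma(A_0)$, and $0\notin\sigma(A_0)$. Hence

$$K=\{\lambda\in\sigma(A_0)\cap\overline{\mathbb C_+}:\ \operatorname{Re}\lambda\ge\psi(\lambda)\}$$

is a compact subset of $\mathbb C_+$. If it is empty, take all the measures below to be zero.

Let $K_n$ be the closed $1/n$-neighbourhood of $K$. If $p$ is admissible in the definition of $p_K$ and $\delta>0$, then $(1+\delta)p>\operatorname{Re}\lambda$ on an open set containing $K$. Therefore $p_{K_n}\downarrow p_K$ and $\theta(K_n)\to\theta(K)\le\theta$. Applying (P3) to $K_n$ with $n$ large gives a measure $\nu$ on $K_n$ with

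$$\Phi_\nu=\operatorname{Re}\lambda\ \text{ on }K,\qquad d(\nu)\le\theta+\eta .$$

Approximate $\nu$ weak\* by finite sums $\nu_l=(\eta/l)\sum_j\delta_{\zeta_j}$, where $l\to\infty$ through the integers and the points $\zeta_j\in K_n$ depend on $l$.

Truncate the Green kernel at a height $M$. By monotone convergence and compactness, $M$ can be chosen so that the truncated potential of $\nu$ exceeds $\operatorname{Re}\lambda-\psi$ on $K$. The truncated kernel is continuous on $K\times K_n$, so the truncated potentials of $\nu_l$ converge uniformly on $K$. For large $l$, therefore,

$$\Phi_{\nu_l}+\psi>\operatorname{Re}\lambda\ \text{ on }K,\qquad d(\nu_l)\le\theta+2\eta .$$

On the rest of $\sigma(A_0)\cap\overline{\mathbb C_+}$, the first inequality holds by the definition of $K$. Set

$$g(\lambda)=\frac1{(1+\lambda)^l}\prod_j\frac{1-\lambda/\zeta_j}{1+\lambda/\bar\zeta_j},\qquad\kappa=\frac l\eta,\qquad\theta'=\eta+d(\nu_l).$$

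Then $-\log|g|=\kappa(\psi+\Phi_{\nu_l})$ and $g'(0)=-\kappa\theta'$, which gives all three properties. ∎

The next proposition shows that after time $\theta t_f$ the full system can imitate any control of the PDAE.

**Proposition 4.2.** *Condition* (I$_{\theta t_f}$) *holds along every sequence $\varepsilon_k\to0$.*

*Proof.* Fix $\eta>0$ and take $g,\kappa,\theta'$ from Lemma 4.1. By the bounded perturbation theorem, there are $M,c\ge1$ such that

$$\|e^{tA_0}\|\le Me^{(c-1)t},\qquad\|e^{tE_\varepsilon^{-1}A}\|\le Me^{(c-1)t/\varepsilon}\quad(0<\varepsilon\le1).$$

*Step 1: a contour.* The set

$$\Omega=\{\lambda:\ 0\le\operatorname{Re}\lambda\le c,\ |g(\lambda)|\ge e^{-\kappa\operatorname{Re}\lambda}\}$$

is compact, contains $0$, and does not meet $\sigma(A_0)$. Tile the strip $0\le\operatorname{Re}\lambda\le c$ by a grid of closed squares of side $r$, with a vertex at $0$. Let $D$ be the union of the squares that meet $\Omega$, and take $r$ so small that $D\cap\sigma(A_0)=\emptyset$.

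Let $\ell$ be the line $\operatorname{Re}\lambda=c$, oriented upward. Put $\Gamma=\ell-\partial D$, where $\partial D$ is positively oriented and opposite edges cancel. Each edge of $\Gamma$ either lies on the imaginary axis or belongs to a square that misses $\Omega$. Hence

$$|g(\lambda)|\le e^{-\kappa\operatorname{Re}\lambda}\qquad\text{on }\Gamma. \tag{4.2}$$

The contour contains the upward segment $[-ir,ir]$. The rest of it consists of finitely many segments and two half-lines, all in $|\lambda|\ge r$.

*Step 2: a resolvent bound.* Let $m=2\sup_{\lambda\in D\cup\ell}\|(\lambda-A_0)^{-1}\|$. Choose $\omega>0$ larger than the growth bounds of $A_1$ and $\tilde A_1$, and so large that

$$m\|C_0\|\|C_1\|\,\|(s-A_1)^{-1}\|\le\tfrac12\qquad\text{for }\operatorname{Re}s\ge\omega .$$

Let $s=\omega+\lambda/\varepsilon$, with $\lambda\in D\cup\ell$ and $\varepsilon\omega\le1/m$. Then $\|(\varepsilon s-A_0)^{-1}\|\le m$, and the Schur complement

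$$s-A_1-C_1(\varepsilon s-A_0)^{-1}C_0$$

has a uniformly bounded inverse. Thus $(sE_\varepsilon-A)^{-1}$ exists and is uniformly bounded for these $s$ and $\varepsilon$. For fixed $s$ with $\operatorname{Re}s=\omega$, it converges in norm to $(sE_0-A)^{-1}$.

*Step 3: the controls.* Let $\phi\in C_c^\infty((0,\infty);\mathcal U)$. Its Laplace transform satisfies $\|\hat\phi(s)\|\le C|s|^{-2}$ on $\mathbb C_+$. Define a control $u_\varepsilon$, supported in $[0,\infty)$, by

$$\hat u_\varepsilon(s)=g\big(\varepsilon(s-\omega)\big)^n\hat\phi(s),\qquad n=\lceil t_f/(\kappa\varepsilon)\rceil,\qquad\operatorname{Re}s\ge\omega .$$

By Lemma 4.1, the first factor has modulus at most one and tends to $e^{-h(s-\omega)}$, where $h=\theta't_f$. Inversion on $\operatorname{Re}s=\omega$ shows that $u_\varepsilon$ converges uniformly on $[0,t_f]$ to $u=e^{h\omega}\phi(\cdot-h)$.

The response to $u_\varepsilon$ from the zero state is given by the inversion integral over $\omega+\ell/\varepsilon$. By Step 2 and Cauchy's theorem,

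$$x_\varepsilon(t)=\frac1{2\pi i}\int_{\omega+\Gamma/\varepsilon}e^{st}g\big(\varepsilon(s-\omega)\big)^n(sE_\varepsilon-A)^{-1}B\hat\phi(s)\,ds .$$

For $t\le t_f$ we have $t/\varepsilon\le n\kappa$. By (4.2), the integrand is then bounded by $C|s|^{-2}$, uniformly in $\varepsilon$. The part of $\Gamma$ outside $[-ir,ir]$ contributes $O(\varepsilon)$. On the remaining part, dominated convergence gives

$$x_\varepsilon(t)\to\frac1{2\pi i}\int_{\operatorname{Re}s=\omega}e^{st}(sE_0-A)^{-1}B\hat u(s)\,ds,$$

uniformly on $[0,t_f]$. The limit is the response of the PDAE to $u$.

Since $\eta$ and $\phi$ are arbitrary, the trajectories obtained include a dense subset of $\mathcal M_{\theta t_f}$. The set of $y$ with $\operatorname{dist}(y,\mathcal T_{\varepsilon_k})\to0$ is closed, so it contains $\mathcal M_{\theta t_f}$. ∎

We turn to the converse. For a control $u$, define the entire function

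$$(F_\varepsilon u)(\lambda)=\int_0^{t_f}e^{\lambda(t_f-t)/\varepsilon}u(t)\,dt .$$

If $n\ge3a\geq0$, then $\sum_{j>n}a^j/j!\le2^{-n}e^{2a}\le1$. Hence the Taylor polynomial $P$ of $F_\varepsilon u$ of degree $n=\lceil3rt_f/\varepsilon\rceil$ satisfies

$$\|(F_\varepsilon u)(\lambda)-P(\lambda)\|\le\|u\|_{L^1}\qquad\text{for }|\lambda|\le r. \tag{4.3}$$

**Lemma 4.3.** *Let $K\subset\mathbb C_+$ be compact, let $\varepsilon_k\to0$, and let $u_k\rightharpoonup u$ in $L^2(0,t_f;\mathcal U)$. If $\max_K\|F_{\varepsilon_k}u_k\|$ grows at most polynomially in $1/\varepsilon_k$, then $u=0$ on $(0,\theta(K)t_f)$.*

*Proof.* By taking components and rescaling, we may assume that the $u_k$ are scalar and $\|u_k\|_{L^1}\le1$. We may also assume $u_k\neq0$. Extend them by zero beyond $t_f$. The functions

$$q_k(\lambda)=-\varepsilon_k\log|\hat u_k(\lambda/\varepsilon_k)|=t_f\operatorname{Re}\lambda-\varepsilon_k\log|(F_{\varepsilon_k}u_k)(\lambda)|$$

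are non-negative and superharmonic on $\mathbb C_+$.

Fix $0<t'<t_f$. For large $k$ we have $q_k\ge t'\operatorname{Re}\lambda$ on $K$, and therefore $q_k\ge t'p_K$ on $\mathbb C_+$. Putting $\lambda=\varepsilon_ks$ gives

$$|\hat u_k(s)|\le\exp\big(-t'p_K(\varepsilon_ks)/\varepsilon_k\big).$$

Let $k\to\infty$, use (4.1), and then let $t'\to t_f$. This yields $|\hat u(s)|\le e^{-\theta(K)t_f\operatorname{Re}s}$ on $\mathbb C_+$. The Paley–Wiener theorem gives the conclusion. ∎

The next proposition shows that $\theta$ cannot be lowered for any $A_0$, normal or not.

**Proposition 4.4.** *Let $C_0=0$ and $\dim\mathcal U<\infty$. There is a dense set $\mathcal D\subset\mathcal L(\mathcal U,\mathcal V)$, depending only on $A_0$ and $\mathcal U$, such that for $B_0\in\mathcal D$ condition* (O$_{\theta t_f}$) *holds along every sequence $\varepsilon_k\to0$.*

*Proof.* We may assume $\theta>0$.

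*Step 1: reduction to the boundary.* Let $\Lambda$ consist of the points of $\partial\sigma(A_0)\cap\mathbb C_+$ that are not isolated in $\sigma(A_0)$.

Suppose that $p\ge0$ is superharmonic and $p\ge\operatorname{Re}\lambda$ on $\partial\sigma(A_0)\cap\mathbb C_+$. On the interior of $\Sigma$, the function $p-\operatorname{Re}\lambda$ is superharmonic and bounded below, and its lower limit at every finite boundary point is non-negative. By the extended minimum principle, $p\ge\operatorname{Re}\lambda$ on $\Sigma$. The isolated points form a countable, hence polar, set. So (P1) gives $\theta(\Lambda)=\theta$.

Let $z\in\Lambda$, and let $\mathcal F\subset\mathcal V$ be finite-dimensional. We claim that

$$A_0^*-\bar z\ \text{ is not bounded below on }D(A_0^*)\cap\mathcal F^\perp. \tag{4.4}$$

Otherwise $A_0^*-\bar z$ has finite-dimensional kernel and closed range. The nullity and deficiency of $A_0^*-\lambda$ are then constant in a punctured neighbourhood of $\bar z$ [12, Theorem IV.5.31]. That neighbourhood meets the resolvent set, so both vanish there. This would make $z$ isolated in $\sigma(A_0)$, a contradiction.

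*Step 2: construction of $B_0$.* The set $\Lambda$ is uncountable and relatively closed in $\mathbb C_+$. Write it as an increasing union of infinite compact sets $K_l$.

A Fekete set of order $n$ for $K_l$ consists of $n+1$ points of $K_l$ that maximize the modulus of the Vandermonde determinant. Its Lagrange polynomials have modulus at most one on $K_l$. Thus, for every $\mathcal U$-valued polynomial $P$ of degree at most $n$,

$$\max_{K_l}\|P\|\le(n+1)\max_{\text{Fekete set}}\|P\|. \tag{4.5}$$

For $n=1,2,\dots$ in turn, list a Fekete set of order $n$ for each of $K_1,\dots,K_n$. This produces a sequence $z_1,z_2,\dots$ in which the points of order $n$ have indices $n\le j\le2n^3$.

Let $B^\circ\in\mathcal L(\mathcal U,\mathcal V)$ and $\delta>0$. By (4.4), we can choose isometries $Y_j:\mathcal U\to\mathcal V$, one basis vector at a time, with ranges in $D(A_0^*)$ and

$$\|(A_0^*-\bar z_j)Y_j\|\le e^{-j},$$

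and such that the ranges are orthogonal to each other and to the range of $B^\circ$. Put

$$B_0=B^\circ+\delta\sum_{j\ge1}j^{-1}Y_j .$$

Then $\|B_0-B^\circ\|\le2\delta$ and $Y_j^*B_0=(\delta/j)I$. The operators obtained in this way form a dense set $\mathcal D$.

*Step 3: the estimate.* Fix $l$, and choose $r$ with $K_l\subset\{|\lambda|\le r\}$. Let $(v,u)\in\mathcal T_\varepsilon$ have norm at most one, where $\varepsilon$ is so small that $n=\lceil3rt_f/\varepsilon\rceil\ge l$. Constants below do not depend on $\varepsilon$, $j$ or $(v,u)$.

Let $z_j$ be one of the listed Fekete points of order $n$ for $K_l$. The function $\xi=Y_j^*v$ satisfies

$$\varepsilon\dot\xi=z_j\xi+(\delta/j)u+f,\qquad\xi(0)=0,\qquad\|f(t)\|\le e^{-j}\|v(t)\| .$$

Integrating this equation gives $\|\varepsilon\xi(t_f)\|\le C$. Variation of constants gives

$$\varepsilon\xi(t_f)=(\delta/j)(F_\varepsilon u)(z_j)+(F_\varepsilon f)(z_j).$$

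The last term is bounded, because $rt_f/\varepsilon\le n\le j$. Hence $\|(F_\varepsilon u)(z_j)\|\le Cj\le 2Cn^3$. By (4.3) and (4.5),

$$\max_{K_l}\|F_\varepsilon u\|=O(n^4)=O(\varepsilon^{-4}).$$

Lemma 4.3 shows that weak limits of such controls vanish on $(0,\theta(K_l)t_f)$. Finally, $\theta(K_l)\to\theta(\Lambda)=\theta$ by (P2). ∎

With one input, a hold time is the only obstruction that can occur, whatever the couplings and the control operators are.

**Proposition 4.5.** *Let $\dim\mathcal U=1$. Every sequence $\varepsilon_k\to0$ has a subsequence along which* (I$_h$) *and* (O$_h$) *hold for some $h\in[0,\theta t_f]$.*

*Proof.* Let $P_k$ be the orthogonal projection of $\mathcal H$ onto $\mathcal T_{\varepsilon_k}$. Pass to a subsequence such that $P_k\to P$ in the weak operator topology. Define the closed subspace

$$\mathcal M=\{y:\ \operatorname{dist}(y,\mathcal T_{\varepsilon_k})\to0\}\subset\mathcal T_0 .$$

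We claim that if $y_k=(v_k,u_k)\in\mathcal T_{\varepsilon_k}$ and $y_k\rightharpoonup y$, then $y\in\mathcal M$. Let $\phi\in C_c^\infty(0,\infty)$. By time invariance, the causal convolution $\phi*y_k$ belongs to $\mathcal T_{\varepsilon_k}$. Convolution with $\phi$ is compact on $L^2(0,t_f)$, so $\phi*u_k$ converges strongly. By (3.2),

$$\phi*v_k+A_0^{-1}\big(C_0\,\phi*w_k+B_0\,\phi*u_k\big)=\varepsilon_kA_0^{-1}\phi'*v_k=:e_k,$$

and $e_k\to0$ in $L^2$. Thus $\phi*w_k$ solves

$$\dot w=\tilde A_1w+\tilde B_1\,\phi*u_k+C_1e_k,\qquad w(0)=0,$$

and converges strongly. Then so does $\phi*v_k$, and hence $\phi*y\in\mathcal M$. Letting $\phi$ run through an approximate identity proves the claim.

Applied to $y_k=P_kf$, the claim shows that $P$ maps into $\mathcal M$. Also, $P$ is self-adjoint and is the identity on $\mathcal M$. So it is the orthogonal projection onto $\mathcal M$.

For $f\perp\mathcal M$ we now have $\|P_kf\|^2=\langle P_kf,f\rangle\to0$. Therefore $\langle y_k,f\rangle=\langle y_k,P_kf\rangle\to0$ for every bounded sequence $y_k\in\mathcal T_{\varepsilon_k}$, and all its weak limit points lie in $\mathcal M$.

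It remains to identify $\mathcal M$. The map $(v,u)\mapsto u$ is an isomorphism of $\mathcal T_0$ onto $L^2(0,t_f)$. Each $\mathcal T_\varepsilon$ is invariant under $y\mapsto\int_0^ty$, so the image of $\mathcal M$ is a closed invariant subspace of the Volterra operator. By the Brodskii–Donoghue theorem [6], every such subspace is $L^2(h,t_f)$ for some $h\in[0,t_f]$. Thus $\mathcal M=\mathcal M_h$, and Proposition 4.2 gives $h\le\theta t_f$. ∎

We can now state the main result.

**Theorem 4.6.** *Let Assumptions 1–3 hold, let $\theta=\theta(\sigma(A_0)\cap\mathbb C_+)$, and let $V(h)$ be given by (3.3).*

1. *The optimal costs satisfy*
$$V(0)\le\liminf_{\varepsilon\to0}V_\varepsilon\le\limsup_{\varepsilon\to0}V_\varepsilon\le V(\theta t_f).$$
*If $\sigma(A_0)\cap\mathbb C_+$ is polar, the full problems converge to the problem with hold time $0$.*

2. *Let $C_0=0$ and $\dim\mathcal U<\infty$. For every $B_0$ in the dense set $\mathcal D$, the full problems converge to the problem with hold time $\theta t_f$. The optimal controls converge in $L^2$ to*
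$$u(t)=\begin{cases}u_i,&0<t<\theta t_f,\\-L(t)w(t),&\theta t_f<t<t_f.\end{cases}$$

3. *Let $\dim\mathcal U=1$. Every sequence $\varepsilon_k\to0$ has a subsequence along which the full problems converge to the problem with some hold time $h\in[0,\theta t_f]$.*

*Proof.* Part 1 follows from Lemma 3.3, Proposition 4.2 and condition (O$_0$). Part 2 follows from Lemma 3.3 and Propositions 3.1, 4.2 and 4.4. Part 3 follows from Lemma 3.3 and Proposition 4.5. ∎

**Corollary 4.7.** *Fix an invertible generator $A_0$. Then $V_\varepsilon\to V(0)$ for all choices of the remaining data satisfying Assumptions 1–3 if and only if $\sigma(A_0)\cap\mathbb C_+$ is polar.*

*Proof.* Sufficiency is part 1 of the theorem. For necessity, take $\mathcal U=\mathbb C$, $C_0=C_1=0$, $B_1=0$, $Q=I$, $R=1$, $w_i=0$, $u_i=1$ and $v_i^\varepsilon=v_i$. Then

$$V(h)=h\big(1+\|A_0^{-1}B_0\|^2\big). \tag{4.6}$$

If $\theta>0$ and $B_0\in\mathcal D$, then $V_\varepsilon\to V(\theta t_f)>V(0)$. ∎

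**Remark 4.8.** Subsequences cannot be avoided in part 3. In the setting of (4.6), let $A_0$ be diagonal on $\ell^2$, with eigenvalues forming a dense subset of $[1,2]$. Then $\theta>0$. Each $V_\varepsilon$ is continuous in $B_0$, so the conditions

$$\liminf_{\varepsilon\to0} V_\varepsilon=0\qquad\text{and}\qquad\limsup_{\varepsilon\to0} V_\varepsilon\ge V(\theta t_f)$$

define $G_\delta$ sets of vectors $B_0$. The first contains all finitely supported vectors, by part 1 applied on a finite-dimensional subspace. The second contains $\mathcal D$. By Baire's theorem both conditions hold on a residual set, and there $V_\varepsilon$ has no limit.

## 5. A parabolic-elliptic example

The parabolic-elliptic system in [1] is posed on a bounded interval. Its operator $A_0$ has countable spectrum, so $\theta=0$. On the line the outcome can be different. In this section $x\in\mathbb R$ denotes position. Consider, on $\mathcal W=\mathcal V=L^2(\mathbb R)$,

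$$\begin{aligned}w_t&=w_{xx}+(m(x)-\rho)w+\alpha v+\chi(x)u(t),\\ \varepsilon v_t&=v_{xx}+m(x)v+\beta w+\chi(x)u(t).\end{aligned}\tag{5.1}$$

Here $\alpha,\beta,\rho$ are real, $m$ is real, continuous and periodic, and $u$ is scalar. The operator $A_0=\partial_{xx}+m$ is self-adjoint and has band spectrum. Suppose that

$$\sigma(A_0)\cap[0,\infty)=[a,b],\qquad0<a<b. \tag{5.2}$$

Then $e^{tA_0}$ has an exponential dichotomy. By Lemma 2.1, every consistent initial state can be prepared, and equilibria need no preparation.

**Theorem 5.1.** *Consider (5.1) under (5.2) and Assumptions 2 and 3. For every nonzero, compactly supported $\chi\in L^2(\mathbb R)$, the full problems converge to the problem with hold time $\theta t_f$, where*

$$\theta=1-\frac1k\left(1-\frac{\mathbf E(k)}{\mathbf K(k)}\right),\qquad k=\frac ab. \tag{5.3}$$

*Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of the first and second kind with modulus $k$.*

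*Proof.* By Lemma 3.3 and Proposition 4.2, it suffices to verify (O$_{\theta t_f}$) and to compute $\theta$.

*Step 1: the spectral measure.* Let $\mu$ be the spectral measure of $\chi$ for $A_0$. Let $\varphi_1,\varphi_2$ be the fundamental solutions of $\varphi''+m\varphi=\sigma\varphi$, normalized at $x=0$. By the eigenfunction expansion for periodic operators [19, Chapter XXI], $\mu$ has a density on $[a,b]$. Apart from finitely many points, this density is a positive definite form, with continuous coefficients, in the two numbers $\int\chi(x)\varphi_j(x,\sigma)\,dx$.

These numbers are entire functions of $\sigma$. They do not both vanish identically, since the expansion is isometric. Thus the density is continuous and positive outside a finite set $Z\subset[a,b]$, which we take to contain $a$ and $b$.

*Step 2: the fast coordinate.* Trajectories from the zero state remain in the cyclic subspace generated by $\chi$. Identify that subspace with $L^2(\mu)$, so that $A_0$ is multiplication by $\sigma$ and $\chi=1$. For small $\varepsilon$, the implicit function theorem gives a real solution $\gamma_\varepsilon(\sigma)$ of

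$$\gamma\big(\sigma+\varepsilon\alpha\gamma-\varepsilon(\sigma-\rho)\big)=\beta,$$

with $\gamma_\varepsilon\to\beta/\sigma$ in $C^1[a,b]$. Put $\lambda_\varepsilon=\sigma+\varepsilon\alpha\gamma_\varepsilon$ and $\xi=v+\gamma_\varepsilon w$ on $[a,b]$. Then (5.1) gives

$$\varepsilon\dot\xi=\lambda_\varepsilon\xi+(1+\varepsilon\gamma_\varepsilon)u,\qquad\xi(0)=0 .$$

Consequently,

$$(1+\varepsilon\gamma_\varepsilon)(F_\varepsilon u)(\lambda_\varepsilon)=\varepsilon\xi(t_f)=\int_0^{t_f}\big(\lambda_\varepsilon\xi+(1+\varepsilon\gamma_\varepsilon)u\big)\,dt .$$

For a bounded family $(v,u)\in\mathcal T_\varepsilon$, the right-hand side is bounded in $L^2([a,b],\mu)$.

Let $K\subset[a,b]\setminus Z$ be a finite union of non-degenerate compact intervals. Since $\lambda_\varepsilon$ tends to the identity in $C^1$, a change of variables shows that $F_\varepsilon u$ is bounded in $L^2(K)$. On an interval $I$, expansion in Legendre polynomials gives

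$$\max_I|P|\le(n+1)|I|^{-1/2}\|P\|_{L^2(I)}$$

for polynomials of degree at most $n$. With (4.3), this yields $\max_K|F_\varepsilon u|=O(1/\varepsilon)$. Apply Lemma 4.3 and let $K$ increase to $[a,b]\setminus Z$. By (P1) and (P2), condition (O$_{\theta t_f}$) follows.

*Step 3: the value of $\theta$.* On $\mathbb C_+\setminus[a,b]$ define

$$U(\lambda)=\operatorname{Re}\int_0^\lambda\frac{c^2-z^2}{\sqrt{(a^2-z^2)(b^2-z^2)}}\,dz,\qquad c^2=b^2\left(1-\frac{\mathbf E(k)}{\mathbf K(k)}\right),$$

with the square root positive at $0$. The integral from $0$ to $a$ equals $c^2\mathbf K/b-b(\mathbf K-\mathbf E)=0$, and the integrand is purely imaginary on both sides of $(a,b)$. So $U$ is single-valued and vanishes on $[a,b]$. It also vanishes on the imaginary axis.

The integrand is $1+O(z^{-2})$ at infinity. Thus $\operatorname{Re}\lambda-U$ is bounded and harmonic, and it has the same boundary values as $p_{[a,b]}$. The two functions therefore coincide. Differentiating at $0$ gives $\theta=1-c^2/(ab)$, which is (5.3). ∎

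As a concrete case, take $m=\frac43\operatorname{cn}^2x$, where the Jacobi function has squared modulus $2/3$. The band edges of the one-gap Lamé operator [15] give

$$\sigma(A_0)=(-\infty,-\tfrac13]\cup[\tfrac13,\tfrac23].$$

Here $k=1/2$, and the limiting control stays at $u_i$ for about 74% of the horizon, whatever the horizon, the admissible weights and the constants $\alpha,\beta,\rho$ are. Formula (5.3) shows that even a narrow band has a large effect:

| $a/b$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|
| $\theta$ | $0.741$ | $0.460$ | $0.299$ |

## 6. Conclusions

For the PDAE itself, the consistency condition does not affect the infimum of the cost. In the singular limit it can fix the control on a whole interval, at the price given by the integral in (3.3). Under Assumptions 1–3, the longest possible interval for a given $A_0$ has length $\theta t_f$, where $\theta$ depends only on the unstable spectrum. The effect cannot occur with a finite-dimensional fast state, since finite sets are polar.

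Some cases remain open. When the slow state drives the fast equation, exactness of a positive hold time $\theta t_f$ was proved only for the system of Section 5. With several inputs and an arbitrary control operator, we obtained only the bounds in Theorem 4.6. Initial states that are not well prepared, boundary control and rates of convergence were not treated.
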